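# Meta-Learning and the Price of Universality: How Many Gradient Steps Does $K$-Shot Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step from a suitable initialization can approximate any $K$-shot regression algorithm, provided that the training inputs stay apart from one another. We ask how many steps are needed without this proviso. With squared error, no number of steps is enough. With the log-cosh loss, exactly $K$ steps are necessary and sufficient, and no loss built from algebraic operations, exponentials and logarithms does better, even on average over random labels. Among arbitrary continuously differentiable losses, the answer depends on the activation function. Networks with tanh units still need $K$ steps, while for ReLU networks the optimum is $\log_\varphi K+O(1)$, where $\varphi$ is the golden ratio. A strongly convex loss arbitrarily close to squared error attains this rate.

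## 1 Introduction

Model-agnostic meta-learning (MAML) represents a learning algorithm by the point from which gradient descent starts (Finn et al., 2017a). Finn & Levine (2018) showed that a deep network updated by a single step can approximate any permutation-invariant function of a training set and a test input. For regression with squared error, a footnote adds the assumption that no two training points have the same input.

Repeated inputs are common. They occur when a noisy measurement is repeated, when a bandit arm is pulled twice, or when the input space is small. A recurrent meta-learner reads each label separately, but a gradient step adds their contributions together. This leads to our question: *how many gradient steps does it take to approximate every $K$-shot learning algorithm on all datasets?*

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let
$$r(K)=\min\{r:F_r>K\}=\log_\varphi K+O(1).$$
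We obtain the following numbers of steps, none of which depends on the required accuracy.

| Loss | tanh networks | ReLU networks |
|---|---|---|
| squared error, $K\ge2$ | $\infty$ | $\infty$ |
| log-cosh, or $\lvert p-y\rvert^q$ with $1<q<2$ | $K$ | $K$ |
| any tame loss (Section 6) | $\ge K$ | $\ge K$ |
| any loss with a continuous derivative | $\ge K$ | $\ge r(K)-2$ |
| one small perturbation of squared error | $\le K+1$ | $\le r(K)+1$ |

With the last loss and $K=1000$, tanh networks need at least 1000 steps, and ReLU networks need between 15 and 18. The discontinuous gradient of a ReLU lets training make discrete decisions, and so search through the labels. The network itself is continuous, so each decision takes effect one step late. This delay produces the golden ratio.

Other universality results simulate general computations by gradient descent, with a number of steps that may grow with the computation (Abbe & Sandon, 2020; Welper, 2020; Abbe et al., 2021). We borrow from them the use of trainable parameters as memory and clocks. For a single round of sum pooling, $K$ continuous features are necessary and sufficient to approximate all functions of $K$ real numbers (Zaheer et al., 2017; Wagstaff et al., 2022). Gradient descent differs in that the loss dictates the available features, and they are selected adaptively.

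Closest in technique is the work of Krieg, Novak & Ullrich (2024), who recover a vector in $\mathbb R^K$ to any precision from $\lceil\log_2K\rceil+1$ adaptive continuous measurements. Ullrich (2026) proved a lower bound within one measurement of this. Their measurements are arbitrary functions of the vector and are chosen without delay. Our logarithmic construction combines an additive version of their bisection with the Fibonacci schedule for delayed binary search (Ambainis et al., 2002). Our matching lower bound refines a covering argument of Gromov (1988), presented by Balitskiy & Berdnikov (2020, Theorem 2.1), which by itself would give base 2.

## 2 Preliminaries

### 2.1 Learning Algorithms

Inputs lie in $X=[0,1]^d$ with $d\ge1$, labels lie in $[0,1]$, and predictions are real numbers. A dataset is a tuple $\mathcal D=((x_k,y_k))_{k\le K}$. A *learning algorithm* is a continuous real function $A(\mathcal D,x^\star)$ that is invariant to reordering $\mathcal D$. Distances between vectors are taken in the maximum norm.

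For a loss $\ell(y,p)$, we write $\psi(y,p)=\partial_p\ell(y,p)$. If the loss has kinks, $\psi$ is a fixed choice of subgradient.

### 2.2 Multi-Step MAML with a Bias Transformation

We use fully connected networks $f(x;\theta)$ of arbitrary size, with tanh or ReLU units and an affine output layer. A trainable vector $\theta_b$, called a bias transformation, is concatenated to the input (Finn et al., 2017b). All parameters are updated at one learning rate:
$$\theta_t=\theta_{t-1}-\frac\alpha K\sum_{k=1}^K\psi\big(y_k,f(x_k;\theta_{t-1})\big)\,\nabla_\theta f(x_k;\theta_{t-1}).\tag{1}$$
For ReLU networks, the gradient is computed by backpropagation, with derivative $0$ at the kink.

## 3 Gradient Steps and Universality

We define $T_{\tanh}(\ell,K)$ and $T_{\rm ReLU}(\ell,K)$ as the least $T$ with the following property. For every learning algorithm $A$ and every $\varepsilon>0$, there are a network of the given type, an initialization $\theta_0$ and a rate $\alpha>0$ such that
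$$\sup_{\mathcal D,\,x^\star}\big|f(x^\star;\theta_T)-A(\mathcal D,x^\star)\big|\le\varepsilon.$$
If no such $T$ exists, the value is $\infty$.

All of our lower bounds use one target, the *quantile rule*. As a function of the first coordinate of $x^\star$, it equals the $k$th smallest label at $k/K$, is linear between these points, and is constant on $[0,1/K]$.

Consider datasets whose inputs all equal a fixed $x_0$, with label vector $y\in[0,1]^K$. Let $\operatorname{err}(y)$ be the error against the quantile rule after $T$ steps, maximized over $x^\star$. Equation (1) becomes
$$\theta_t=\theta_{t-1}-\alpha\,a_t\,\nabla_\theta f(x_0;\theta_{t-1}),\qquad a_t=\frac1K\sum_k\psi(y_k,p_t),\qquad p_t=f(x_0;\theta_{t-1}).\tag{2}$$
We call $p_t$ the *probe* and $a_t$ the *answer*. The parameters $\theta_t$ depend on $y$ only through $a_1,\dots,a_t$. Hence, if two sorted vectors $y,y'$ produce the same $T$ answers, then
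$$\operatorname{err}(y)+\operatorname{err}(y')\ge\|y-y'\|.\tag{3}$$
We will often restrict to the cube of sorted vectors $M=\prod_{k=1}^K[\frac{k-1}K,\frac kK]$.

**Proposition 1.** *For squared error and $K\ge2$, we have $T_{\tanh}=T_{\rm ReLU}=\infty$. For every loss with continuous $\psi$, we have $T_{\tanh}\ge K$.*

*Proof.* With squared error, the answers depend only on the mean label. Applying (3) to $(0,\dots,0,1)$ and $(1/K,\dots,1/K)$ gives an error of at least $1/4$.

For a tanh network, the map $y\mapsto(a_1,\dots,a_T)$ is continuous. If $T<K$, the Borsuk–Ulam theorem gives two antipodal points of $\partial M$ with the same image. Their distance is $1/K$, so the error is at least $1/(2K)$. ∎

The output of a trained tanh network is continuous in $\mathcal D$ when $\psi$ is continuous. For these networks, therefore, the bounds persist on datasets with distinct inputs unless a minimum separation is imposed.

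## 4 Universality of the $K$-Step Gradient-Based Learner

We now describe a class of procedures that gradient descent can carry out on arbitrary datasets.

A *program* of length $T$ is a complete binary tree with its root at level $1$ and its leaves at level $T+1$. Each node $\nu$ at level $t\le T$ carries:

- a probe $p_\nu$ such that $\psi(\cdot,p_\nu)>0$ on $[0,1]$;
- an affine function $s_\nu$ of $t-1$ variables, called its test.

At this node, the program records the measure and answer
$$\mu_t=\frac1K\sum_k\psi(y_k,p_\nu)\,\delta_{x_k},\qquad a_t=\mu_t(X).$$
It moves to child $1$ if $s_\nu(a_1,\dots,a_{t-1})>0$, to child $0$ if the value is negative, and to either child if it is zero. The test cannot use the answer obtained at its own node.

A program is *straight* if its tests are nonzero constants, so that it is just a list of probes. It has *resolution* $\delta$ if any two datasets that can reach the same leaf with the same $\mu_1,\dots,\mu_T$ have, after reordering, equal inputs and labels within $\delta$.

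**Lemma 1.** *Let $\psi$ be continuous. If for every $\delta>0$ there is a program of length $T$ and resolution $\delta$, then $T_{\rm ReLU}\le T$. If these programs are straight, then also $T_{\tanh}\le T$.*

We prove this in Appendix A. At each step, the network predicts the current probe at every input, and the gradient writes moments of $\mu_t$ into unused coordinates of $\theta_b$. After the last step, the network applies a readout function to these coordinates.

**Theorem 1.** *Let $\ell(y,p)=\log\cosh(p-y)$, or $\ell(y,p)=|p-y|^q$ with $1<q<2$. Then $T_{\tanh}(\ell,K)=T_{\rm ReLU}(\ell,K)=K$ for every $K$.*

*Proof.* The lower bound follows from Theorem 3 in Section 6. For the upper bound, we give a straight program of resolution $0$. Choose $K$ distinct probes $p_t>1$ so large that
$$1-1/K<\psi(y,p_t)/\psi(0,p_t)\le1\qquad\text{for all }y\in[0,1].$$
The number $n$ of training points at an input $x$ is then $\lceil K\mu_1(\{x\})/\psi(0,p_1)\rceil$. It remains to show that their labels are determined.

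Suppose that two different multisets $\{y_k\}$ and $\{y_k'\}$ of size $n\le K$ give the same sums at all $K$ probes. Let
$$W(s)=\#\{k:y_k\le s\}-\#\{k:y'_k\le s\}.$$
This is a nonzero, compactly supported, integer-valued step function of total variation at most $2n$. It therefore has at most $n-1$ sign changes. Moreover,
$$\sum_k\psi(y_k,p)-\sum_k\psi(y_k',p)=\int_0^1W(s)\big(-\partial_s\psi(s,p)\big)\,ds.\tag{4}$$
For the two losses, the kernel $-\partial_s\psi$ is respectively
$$\frac{4e^{2p}e^{2s}}{(e^{2p}+e^{2s})^2}\qquad\text{and}\qquad q(q-1)(p-s)^{q-2}.$$
Up to positive factors depending on only one variable, each has the form
$$(P+S)^{-b}=\frac1{\Gamma(b)}\int_0^\infty\xi^{b-1}e^{-\xi P}e^{-\xi S}\,d\xi,$$
where $b>0$ and $P=P(p)$, $S=S(s)$ are strictly monotone.

Laguerre's rule of signs states that, on its open interval of absolute convergence, the Laplace transform of a nonzero piecewise continuous function has no more zeros than the function has sign changes (Pólya & Szegő, 1976, Part V, Chapter 1). Apply it first to the integral over $s$ and then to the integral over $\xi$. It follows that (4) vanishes for at most $n-1<K$ values of $p>1$, a contradiction. ∎

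## 5 Universality in Logarithmically Many Steps

The Borsuk–Ulam argument does not apply to ReLU networks, whose answers can be discontinuous in the labels. This makes an exponential difference.

**Theorem 2.**

*(a) For every loss with continuous $\psi$, we have $T_{\rm ReLU}(\ell,K)\ge r(K)-2$.*

*(b) For every integer $m\ge2$ and every $\eta\in(0,\frac12]$, there is an even $C^\infty$ function $h$ such that $h(u)-u^2/2$ and its first $m$ derivatives are bounded by $\eta$, and the loss $\ell(y,p)=h(p-y)$ satisfies, for all $K$,*
$$T_{\rm ReLU}(\ell,K)\le r(K)+1,\qquad K\le T_{\tanh}(\ell,K)\le K+1.$$

The idea for (b) is that the sum of a staircase function over the labels can encode their whole histogram. A continuous staircase needs ramps between its treads, and a label on a ramp spoils the encoding. We first search for a placement of the ramps that avoids every label.

### 5.1 The Loss

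Fix an integer $L\ge1$ and a nondegenerate closed interval $I\subset(0,1)$ with rational endpoints. Define the *comb*
$$C_I=\{y\in[0,1]:Ly-\lfloor Ly\rfloor\in I\}.$$
Its complement consists of $L+1$ *gaps*, each of length less than $1/L$. Let $I^-$ and $I^+$ be the second and fourth fifths of $I$. We choose two smooth functions on $\mathbb R$.

- The *splitter* of $I$ takes values in $[-1,1]$, vanishes off $C_I$, and equals $\pm1$ on $C_{I^\pm}$.
- The *staircase* of $I$ equals $e^j$ on the $j$th gap, for $j=1,\dots,L+1$.

Let $Q_1,Q_2,\dots$ be a list that starts with $Q_1=Q_2=0$ and contains all monomials, splitters and staircases, for all $L$ and $I$. Let $\chi$ be smooth, supported in $(-1,2)$, and equal to $1$ near $[0,1]$. Put
$$G_i(y)=-\chi(y)\int_0^yQ_i,\qquad h(u)=\frac{u^2}2+\sum_{i\ge1}\epsilon_i\,G_i(4i-|u|).$$
The summands have disjoint supports, contained in $4i-2<|u|<4i+1$. Sufficiently small positive rationals $\epsilon_i$ therefore give the required derivative bounds. For $y\in[0,1]$,
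$$\psi(y,4i)=4i-y+\epsilon_iQ_i(y)>0.\tag{5}$$
To *probe $Q_i$* will mean to use the probe $4i$.

Probing $Q_1,Q_2$ and $y^2,\dots,y^K$ determines, at each input, the number of labels and their first $K$ power sums. Newton's identities then determine the labels. Lemma 1 and Proposition 1 give the bounds on $T_{\tanh}$.

### 5.2 Searching for an Empty Comb

Fix $L$, and let $n(I)$ count the labels in $C_I$, over all inputs. Our program begins by probing $Q_1$. By (5), once it has also probed $Q_i$, the sum $\sum_kQ_i(y_k)$ is an affine function of its answers.

Let $w$ be this sum for the splitter of $I$. Each label in $C_{I^+}$ contributes $1$, and each other label in $C_I$ contributes at least $-1$. Together with the symmetric statement, this gives
$$2n(I^+)\le n(I)+w,\qquad 2n(I^-)\le n(I)-w.$$
Suppose that $n(I)<F_r$ with $r\ge3$, and put $\tau=F_{r-1}-F_{r-2}$. Then
$$w\le\tau\ \Longrightarrow\ n(I^+)<F_{r-1},\qquad w\ge\tau\ \Longrightarrow\ n(I^-)<F_{r-2}.\tag{6}$$

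We define $\mathrm{Search}(I,r)$ recursively. If $r\le2$, it probes the staircase of $I$ and stops. Otherwise it does the following.

1. Probe the splitter of $I$.
2. Make the first probe of $\mathrm{Search}(I^+,r-1)$. At the same node, test the sign of $w-\tau$.
3. If $w<\tau$, continue that search. If $w>\tau$, abandon it and run $\mathrm{Search}(I^-,r-2)$. At equality, either choice is allowed.

The first node of a search needs no test, so the test in step 2 is available, and it uses only earlier answers. By induction, the search uses at most $\max\{1+(r-1),\,2+(r-2)\}=r$ nodes. If $n(I)<F_r$ initially, then by (6) its last probe is the staircase of a comb that contains no label.

Run the search with $r=r(K)$ and any starting interval, and pad all branches to total length $r(K)+1$. A leaf identifies the final staircase $Q_i$ and the level $t$ at which it was probed. Suppose that $n_j$ labels at the input $x$ lie in the $j$th gap. Then
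$$K(\mu_t-\mu_1)(\{x\})=(4i-4)\sum_jn_j+\epsilon_i\sum_jn_je^j.$$
Since $e$ is transcendental, this number determines every $n_j$. The program thus has resolution $1/L$, and Lemma 1 completes the proof of Theorem 2(b).

### 5.3 Optimality of the Golden Ratio

A *delayed strategy* on $M$ is a sequence of real functions $\lambda_t(y;a_1,\dots,a_{t-1})$, defined for all real $a_1,\dots,a_{t-1}$. We require that $\lambda_1$ is continuous and that, for $t\ge2$ and fixed $a_1,\dots,a_{t-2}$, the function $\lambda_t$ is jointly continuous in $(y,a_{t-1})$. Its answers are
$$a_t(y)=\lambda_t\big(y;a_1(y),\dots,a_{t-1}(y)\big).$$

When $\psi$ is continuous, (2) defines a delayed strategy. Indeed, fixing $a_1,\dots,a_{t-2}$ fixes $\theta_{t-2}$ and the gradient there. Then $\theta_{t-1}$ is affine in $a_{t-1}$, and $p_t$ is continuous in $\theta_{t-1}$.

**Lemma 2.** *Suppose that any two points of $M$ with the same first $T$ answers under a delayed strategy are at distance less than $\delta$. Then $M$ has a finite cover by closed sets of diameter less than $\delta$ in which no point lies in more than $F_{T+2}$ sets.*

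The proof is in Appendix B. We cut $M$ into slabs according to $a_1$ and cover each slab inductively. The second answer is continuous across slabs, so we can stagger the next cuts in neighboring slabs. Their multiplicities then add up to $F_{T+1}+F_T$ instead of $2F_{T+1}$.

Lebesgue's covering theorem states that if finitely many closed sets cover a $K$-dimensional cube and none meets two opposite faces, then some point lies in $K+1$ of them. Take $\delta=1/K$. If $F_{T+2}\le K$, the hypothesis of Lemma 2 must fail, and (3) gives an error of at least $1/(2K)$. This proves Theorem 2(a).

## 6 Loss Functions

The loss of Section 5 contains infinitely many patterns. We now show that no loss of finite complexity offers any saving.

We call a loss *tame* if $\psi$ is definable in an o-minimal expansion of the real field (van den Dries, 1998). By Wilkie (1996), this covers every $\psi$ given by a finite formula in real constants, arithmetic operations, exponentials, logarithms and case distinctions. Examples include the $\ell_1$, Huber, quantile, power and log-cosh losses. We do not assume that $\psi$ is continuous.

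**Theorem 3.** *Let $\ell$ be tame, let $T<K$, and let $\beta\in(0,1)$. There is $c=c(\ell,K,\beta)>0$ such that every $T$-step learner satisfies $\operatorname{err}(y)\ge c$ with probability at least $1-\beta$ over independent uniform labels in $[0,1]$. In particular, $T_{\tanh},T_{\rm ReLU}\ge K$.*

The constant does not depend on the network or the learning rate. The proof uses only that the probes and the final predictor are Borel functions of the preceding answers. It therefore also applies to learned optimizers that see the data only through gradients. The main step says that one answer costs at most one dimension, with a uniform bound on volume.

**Lemma 3.** *Let $j\ge2$, and let $\mathcal G$ be a definable family of functions $[0,1]^j\to\mathbb R$. There is a definable family $\mathcal S$ of maps $[0,1]^{j-1}\to[0,1]^j$ that do not decrease distances, with the following property. For every $v>0$ there is $v'>0$ such that, for every $g\in\mathcal G$ and every Borel set $E\subset[0,1]^j$ of volume at least $v$, some $\sigma\in\mathcal S$ and $a\in\mathbb R$ satisfy*
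$$\operatorname{vol}_{j-1}\{z:\sigma(z)\in E,\ g(\sigma(z))=a\}\ge v'.$$

We prove this in Appendix C.

*Proof of Theorem 3.* Suppose that $\operatorname{err}<c$ with probability greater than $\beta$. By symmetry, the set $E_0$ of sorted vectors with $\operatorname{err}<c$ has volume at least $v_0=\beta/K!$.

For $t\le T$, we construct a map $\pi_t:[0,1]^{K-t}\to[0,1]^K$ and a Borel set $E_t$ in its domain such that:

- $\pi_t$ does not decrease distances and belongs to a definable family depending only on $\psi,K,t$;
- $E_t$ has volume at least $v_t>0$, where $v_t$ depends only on $\psi,K,\beta,t$;
- the points of $\pi_t(E_t)$ lie in $E_0$ and share their first $t$ answers.

Start with $\pi_0$ equal to the identity. Given $\pi_t$ and $E_t$, all points of $\pi_t(E_t)$ lead to the same next probe $p$. Apply Lemma 3 to $E_t$ and
$$g(z)=\frac1K\sum_k\psi\big(\pi_t(z)_k,p\big),$$
which ranges over a fixed definable family as $\pi_t$ and $p$ vary. Set $\pi_{t+1}=\pi_t\circ\sigma$, and let $E_{t+1}$ be the set in the conclusion of the lemma.

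Since $K-T\ge1$, the set $E_T$ has diameter at least $v_T$. By (3), its diameter is at most $2c$. This is impossible for $c=\frac14\min_{t<K}v_t$. ∎

## 7 Conclusion

When inputs may repeat, the number of gradient steps limits expressive power in a way that no increase in depth or width can offset. Among tame losses the optimum is exactly $K$. Among all losses with a continuous derivative, it is $K$ for tanh networks and lies between $r(K)-2$ and $r(K)+1$ for ReLU networks. We have not closed this gap of three steps.

These results concern representation, with scalar labels and predictions, full-batch updates and exact arithmetic. We do not bound the size of the networks, and we do not claim that meta-training finds the initializations we construct.

## Appendix A. Proof of Lemma 1

Fix $A$ and $\varepsilon$, and write $d_A(\mathcal D,\mathcal D')=\sup_x|A(\mathcal D,x)-A(\mathcal D',x)|$. By uniform continuity, we can choose a program such that $d_A<\varepsilon$ for any two datasets that can reach the same leaf with the same measures.

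### A.1 Readout Function

For a leaf $\nu$, let $Z_\nu$ be the set of datasets that can reach it. This set is defined by weak inequalities between continuous functions, so it is compact. Enumerate the monomials on $X$ as $g_1,g_2,\dots$, and put
$$e_\nu(\mathcal D)=\Big(\int g_j\,d\mu_t\Big)_{t\le T,\ j\le J}\qquad(\mathcal D\in Z_\nu).$$

There are $J$ and $\gamma>0$ such that, at every leaf, $\|e_\nu(\mathcal D)-e_\nu(\mathcal D')\|\le4\gamma$ implies $d_A(\mathcal D,\mathcal D')<\varepsilon$. Otherwise, letting $J\to\infty$ and $\gamma\to0$, compactness would give a pair in one $Z_\nu$ with $d_A\ge\varepsilon$ and all moments equal. Their measures would then be equal, a contradiction.

Choose finitely many $\mathcal D_i\in Z_\nu$ whose images form a $\gamma$-net of $e_\nu(Z_\nu)$, and define the continuous function
$$R_\nu(x,m)=\frac{\sum_iw_i(m)A(\mathcal D_i,x)}{\max\{\gamma,\sum_iw_i(m)\}},\qquad w_i(m)=\big(3\gamma-\|m-e_\nu(\mathcal D_i)\|\big)_+.$$
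Suppose that $\mathcal D\in Z_\nu$ and $\|m-e_\nu(\mathcal D)\|\le\gamma$. Then $\sum_iw_i(m)\ge\gamma$, and $w_i(m)>0$ implies $d_A(\mathcal D,\mathcal D_i)<\varepsilon$. Therefore
$$|R_\nu(x,m)-A(\mathcal D,x)|\le\varepsilon.\tag{7}$$

### A.2 A ReLU Network with Trainable Registers

We first build a network $\Phi(x,u)$ in which only the extra input $u$ is trained, at rate $1$, starting from $0$. In this subsection, a unit with pre-activation exactly zero may use either derivative $0$ or $1$, chosen separately for each unit, datapoint and step.

For each $t\le T$, the vector $u$ has a block containing:

- copies $c_{t,t'}$ of the answer, for $t\le t'\le T$;
- moments $m_{t,j}$, for $j\le J$;
- a flag $v_t$.

Let $\psi_{\min}>0$ and $\psi_{\max}$ be the extreme values of $\psi(y,p_\nu)$ over all labels and probes. Put $\kappa=\psi_{\min}/K$, and choose an integer $N\ge2\psi_{\max}/\gamma$. Let $\hat g_j:X\to[0,1]$ be a ReLU network within $1/N$ of $g_j$.

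Define $\Delta(s,v)=(s+v)_+-s_+$. At $v=0$ its value is $0$. There, its backpropagated derivative in $v$ is $1$ for $s>0$, is $0$ for $s<0$, and is one of these for $s=0$. Its derivative in $s$ lies in $[-1,1]$. For a node $\nu$ at level $t\le T$, set
$$H_\nu=p_\nu-\sum_{t'\ge t}c_{t,t'}-\frac1N\sum_{j\le J}\sum_{i=1}^N\Delta\Big(\hat g_j(x)-\frac iN,\ m_{t,j}\Big)-\Delta\big(s_\nu(c_{1,t},\dots,c_{t-1,t}),\ v_t\big).$$

Suppose that block $t$ is zero and that $c_{s,t}=a_s$ for $s<t$. Then $H_\nu=p_\nu$ at every input, and a gradient step on $H_\nu$ has exactly the following effects.

1. Each $c_{t,t'}$ becomes $a_t\ge\kappa$.
2. Each $m_{t,j}$ comes within $\gamma$ of $\int g_j\,d\mu_t$, because $-\partial H_\nu/\partial m_{t,j}$ is within $2/N$ of $g_j(x)$.
3. The flag $v_t$ is at least $\kappa$ if the test is positive, is $0$ if it is negative, and satisfies one of these if it is zero.
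4. The copies $c_{s,t}$ with $s<t$ change by a bounded amount. No later level reads them.

Let $U$ be a closed box whose interior contains all register values that arise in this way. At each leaf, let $H_\nu$ be a ReLU network within $\varepsilon$ of $R_\nu(x,m)$ on $X\times U$.

It remains to select the current node. If $\nu$ is at level $t$ and is reached by the bits $b_1,\dots,b_{t-1}$, put
$$O_\nu=\sum_{s<t}\Big[\big(\tfrac\kappa2-c_{s,s}\big)_++\big((2b_s-1)(\tfrac\kappa2-v_s)\big)_+\Big]+\big(c_{t,t}-\tfrac\kappa2\big)_+,$$
omitting the last term at leaves. Choose $B>\max_\nu\max_{X\times U}|H_\nu|$, and define
$$\Phi=-B+\sum_\nu\Big(B+H_\nu-\frac{4B}\kappa O_\nu\Big)_+.$$

Assume inductively that the first $t-1$ steps have had effects 1–4, and let $\nu$ be the node specified by the flags. Every unit in $O_\nu$ has pre-activation at most $-\kappa/2$. Every other node $\nu'$ has $O_{\nu'}\ge\kappa/2$. This is caused by a register $c_{s,s}$ if $\nu'$ is on another level, and by a flag if it is on the same level.

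Hence the outer unit for $\nu$ is strictly active and the others are strictly inactive. Both the value and the backpropagated $u$-gradient of $\Phi$ are those of $H_\nu$, which continues the induction. After $T$ steps, the selected leaf is one that $\mathcal D$ can reach, and (7) bounds the error by $2\varepsilon$.

To arrange $\Phi$ in fully connected layers, give missing connections weight zero. Carry a value $z$ across a layer as $(z+B')_+-B'$, with $B'$ large enough that this unit is strictly active on $X\times U$. Neither operation changes values or $u$-gradients.

### A.3 Training All of the Weights

Let $V$ be the first-layer matrix that multiplies $u$. Use the bias transformation $\theta_b=\sqrt\alpha\,u$, with first-layer matrix $V/\sqrt\alpha$. The represented function is unchanged. In the original coordinates, (1) now updates $u$ at rate $1$, $V$ at rate $\alpha^2$, and all other parameters at rate $\alpha$.

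We claim that the error is at most $3\varepsilon$ for all small $\alpha$. If not, take $\alpha_n\to0$ and pairs $(\mathcal D_n,x_n^\star)$ with larger error. Pass to a subsequence on which these pairs converge and on which the activation pattern at each of the $K$ datapoints and $T$ steps is constant.

For fixed patterns, the iterates are continuous in $(\mathcal D,\alpha)$, including at $\alpha=0$. They therefore converge to a run in which only $u$ is trained. In the limit, units marked active have nonnegative pre-activation, and units marked inactive have nonpositive pre-activation. This is one of the runs allowed in A.2, so its error is at most $2\varepsilon$, a contradiction.

### A.4 Tanh Networks

For a straight program, use registers $c_t$ and $m_{t,j}$, again inside a box $U$. Put
$$H_t=p_t-c_t-\sum_jg_j(x)\,m_{t,j}\qquad(t\le T),$$
and let $H_{T+1}$ be a polynomial within $\varepsilon$ of the readout on $X\times U$. Let $\omega$ be smooth, equal to $0$ below $\kappa/3$ and to $1$ above $2\kappa/3$. With $c_{T+1}=0$, define
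$$\Phi=\sum_{t=1}^{T+1}\Big(\prod_{s<t}\omega(c_s)\Big)\big(1-\omega(c_t)\big)H_t.$$
Before step $t$, we have $\Phi=H_t$ near the current registers. That step writes $c_t=a_t$ and $m_{t,j}=\int g_j\,d\mu_t$ exactly, so the final error is at most $2\varepsilon$.

One-hidden-layer tanh networks approximate any smooth function together with its first derivatives, uniformly on compact sets (Hornik et al., 1990). By uniform continuity and induction over the $T$ steps, a sufficiently accurate approximation of $\Phi$ on $X\times U$ has error at most $3\varepsilon$. Fix such a network and rescale it as in A.3. The iterates are jointly continuous in $(\mathcal D,\alpha)$, so the error is at most $4\varepsilon$ for small $\alpha$. ∎

## Appendix B. Proof of Lemma 2

We prove a stronger statement by induction on $T$, for all delayed strategies at once. Lemma 2 is the case $S=M$.

**Claim.** *Let $S\subset M$ be compact, and suppose that points of $S$ with the same first $T$ answers are at distance less than $\delta$. Then there is a relatively open set $V\supset S$ with the following property. For every finite $E\subset\mathbb R$, there are a finite set $B\subset\mathbb R\setminus E$ and a finite family of closed sets of diameter less than $\delta$ covering $V$, such that each $y\in M$ lies in at most $F_{T+2}$ of them, and in at most $F_{T+1}$ of them if $a_1(y)\notin B$.*

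For $T=0$, compactness gives $\operatorname{diam}S<\delta$. Take a small neighborhood $V$ of $S$, cover it by its closure, and put $B=\emptyset$. This suffices because $F_1=F_2=1$.

Let $T\ge1$. The answers $a_1$ and $a_2$ are continuous on $M$. For $c\in\mathbb R$, define a new delayed strategy by
$$\lambda_1^c(y)=a_2(y),\qquad\lambda_t^c(y;b_1,\dots,b_{t-1})=\lambda_{t+1}(y;c,b_1,\dots,b_{t-1})\quad(t\ge2).$$
Its first answer is the same function $a_2$ for every $c$. On the compact set $S_c=S\cap\{a_1=c\}$, its answers are $a_2,a_3,\dots$. The induction hypothesis for $T-1$ therefore applies to $S_c$ and gives an open set $V_c$.

On the compact set $S\setminus V_c$, the function $a_1$ omits the value $c$. So there is a closed interval $I_c$, with $c$ in its interior, such that $S\cap a_1^{-1}(I_c)\subset V_c$. Let $J$ be a compact interval containing $a_1(M)$ in its interior. Choose a finite set $C$ such that the interiors of the $I_c$, $c\in C$, cover $J$. Then
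$$V=\bigcap_{c\in C}\big(V_c\cup a_1^{-1}(\mathbb R\setminus I_c)\big)$$
is open and contains $S$. It does not depend on $E$.

Given $E$, choose points $e_0<\dots<e_n$ in $J\setminus E$ such that $a_1(M)\subset[e_0,e_n]$ and each $J_i=[e_{i-1},e_i]$ lies in some $I_{c(i)}$ with $c(i)\in C$. Put $B=\{e_0,\dots,e_n\}$.

For $i=1,\dots,n$ in order, use the induction hypothesis to cover $V_{c(i)}$, choosing the exceptional set $B_i$ disjoint from $B_{i-1}$ (with $B_0=\emptyset$). Intersect each member of the $i$th cover with $a_1^{-1}(J_i)$. By the definition of $V$, the resulting closed sets cover $V$.

If $a_1(y)\notin B$, then $y$ lies in only one slab $a_1^{-1}(J_i)$, and hence in at most $F_{T+1}$ sets. Otherwise it lies in at most two slabs, which are adjacent. The value $a_2(y)$ belongs to at most one of their exceptional sets. So $y$ lies in at most $F_{T+1}+F_T=F_{T+2}$ sets. ∎

## Appendix C. Proof of Lemma 3

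We use the following facts about o-minimal structures (van den Dries, 1998, Chapters 3 and 7). Sets described by first-order formulas in definable functions are definable, and definable sets are Borel. A definable function on a cube is $C^2$ near almost every point. In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

**The family $\mathcal S$.** Given $g\in\mathcal G$, a coordinate $i$, a value $a$, and an interval $[b,b']\subset[0,1]$, write points as $(z,\zeta)$ with $\zeta$ the $i$th coordinate. Let $\sigma(z)=(z,\zeta)$, where $\zeta$ is the solution of $g(z,\zeta)=a$ in $[b,b']$ if there is exactly one, and $\zeta=0$ otherwise. These maps form a definable family and do not decrease distances.

**Finding a regular cube.** Let $O$ be the set of interior points near which $g$ is $C^2$. It has full measure and is covered by the sets
$$O_0=\{u\in O:\nabla g=0\},\qquad O_i=\{u\in O:|\partial_ig|=\max_l|\partial_lg|>0\}\quad(1\le i\le j).$$
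On $O_i$, the slopes $s_l=-\partial_lg/\partial_ig$ lie in $[-1,1]$.

For $i\ge1$, delete from $O_i$ the points where $|\partial_is_l|>\Lambda$ for some $l\ne i$. For fixed $i$ and $l$, these points meet each line in direction $i$ in at most $N$ intervals, where $N$ is independent of $g$, $\Lambda$ and the line. By the mean value theorem, each interval has length at most $2/\Lambda$. The total deleted volume is at most $2j^2N/\Lambda$. Choose $\Lambda$ so that this is at most $v/4$.

Next, erode each of the $j+1$ trimmed sets in each coordinate direction in turn. An erosion keeps a point only if the segment of half-length $\rho$ centered there, in that direction, lies in the current set. All sets involved belong to fixed definable families. Each erosion therefore removes volume at most $2N'\rho$, with $N'$ independent of $g$ and $\rho$. Choose $\rho$ so that $2j(j+1)N'\rho\le v/4$.

The points of $E$ that survive have volume at least $v/2$. Each is the center of a cube of half-side $\rho$ contained in a single trimmed set. Let $\delta\le\rho/(2j)$ be the reciprocal of an integer. Some grid cube of side $\delta$ contains surviving points of $E$ of total volume at least $v\delta^j/2$. Move the origin to one of them. Then $[-\rho,\rho]^j$ lies in one trimmed set $O_i$, and
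$$\operatorname{vol}\big(E\cap[-\delta,\delta]^j\big)\ge v\delta^j/2.\tag{8}$$
The constants $\Lambda,\rho,\delta$ depend only on $\mathcal G$ and $v$.

**Choosing a level set.** If $i=0$, then $g$ is constant on this cube. By Fubini's theorem, some coordinate slice meets $E\cap[-\delta,\delta]^j$ in volume at least $v\delta^{j-1}/4$. We take $\sigma$ with $b=b'$.

Suppose that $i\ge1$. For $z\in[-\delta,\delta]^{j-1}$ and $|\xi|\le j\delta$, solve
$$\zeta'(t)=\sum_{l\ne i}z_l\,s_l\big(tz,\zeta(t)\big),\qquad\zeta(0)=\xi,\qquad 0\le t\le1,$$
and write $\zeta_\xi(z)=\zeta(1)$. The speed is at most $(j-1)\delta$, so the solution stays in $(-\rho,\rho)$. The function $g$ is constant along the curve $(tz,\zeta(t))$. Since $\partial_ig$ does not vanish on the cube, $\zeta_\xi(z)$ is the unique solution in $[-\rho,\rho]$ of $g(z,\zeta)=g(0,\xi)$. Thus $z\mapsto(z,\zeta_\xi(z))$ is a restriction of a member of $\mathcal S$.

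By Grönwall's inequality, $\xi\mapsto\zeta_\xi(z)$ is Lipschitz with constant $e^{j\delta\Lambda}$. By the speed bound and the intermediate value theorem, its image contains $[-\delta,\delta]$. Hence, for every $z$,
$$\operatorname{vol}_1\{\zeta\in[-\delta,\delta]:(z,\zeta)\in E\}\le e^{j\delta\Lambda}\operatorname{vol}_1\{\xi\in[-j\delta,j\delta]:(z,\zeta_\xi(z))\in E\}.$$
Integrate over $z$, and apply (8) and Fubini's theorem. For some $\xi$,
$$\operatorname{vol}_{j-1}\{z:(z,\zeta_\xi(z))\in E\}\ge\frac{v\,\delta^{j-1}}{4j\,e^{j\delta\Lambda}}.$$
Take $a=g(0,\xi)$. The right-hand side serves as $v'$ in both cases. ∎
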